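\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\hr}{{\mathcal H}}
\newcommand{\kr}{{\mathcal K}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\cs}{{\mathcal S}}
\newcommand{\fri}{{\mathfrak I}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\bS}{\mathbf S}
\newcommand{\eins}{{\mathbf 1}}
\newcommand{\Cd}{\overline C_{\mathrm{det}}}
\newcommand{\Cr}{\overline C_{\mathrm{random}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\Hom}{Hom}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Rigidity, a Sharp Threshold and Jump Heights for the Capacity of Finite Arbitrarily Varying Quantum Channels}
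\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Where does the capacity of a jammed channel jump, and by how much? Boche and N\"otzel proved that the deterministic message transmission capacity of a finite arbitrarily varying quantum channel is discontinuous exactly where it vanishes, the randomness-assisted capacity does not, and channels of positive deterministic capacity lie arbitrarily close. The third condition involves all nearby channels and all block lengths.

Let $d,k\geq2$ be the input and output dimensions. We replace the third condition by a rank test and a semidefinite feasibility test on one use of the given channel, provided that $d=2$ or that the jammer has at most $d^2(k^2-1)+1$ choices. Removing this proviso is equivalent to an open problem on entanglement annihilating channels.

In all dimensions we find exactly when the third condition can be dropped: it is redundant for channels with $n$ jammer choices if and only if $n-1<\frac12(d^2-1)(k^2-1)$.

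Finally, no jump exceeds $\min\{\log\frac{d+1}2,\frac12\log k\}$ bits. The first bound is attained up to $0.45/d$ bits when $k\geq d(d+1)/2$, and the second is attained asymptotically when $d\geq k\to\infty$. For $d=2$ and $k\geq3$ the largest jump is exactly half a bit.
\end{abstract}

\section{Introduction}

The parameters of a communication system are never known exactly. If its capacity has discontinuities, one would therefore like to decide from a description of the system whether it sits at one of them, and to know how much is at stake if it does. We study both questions for message transmission over an arbitrarily varying quantum channel (AVQC).

In this model a finite set $\fri=\{\cn_s\}_{s\in\bS}$ of quantum channels is given. A jammer who knows the code, but not the message, selects one member of $\fri$ for each channel use. The largest reliable rate is the deterministic capacity $\Cd(\fri)$. If sender and receiver share randomness that is hidden from the jammer, it is the randomness-assisted capacity $\Cr(\fri)$.

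For classical channels, Ahlswede \cite{ahlswede} showed that the first capacity is either zero or equal to the second. By the work of Ericson \cite{ericson} and of Csisz\'ar and Narayan \cite{cn}, it is zero exactly for symmetrizable channels. Both facts were extended to classical-quantum channels in \cite{ab} and to AVQCs in \cite{abbn}. For an AVQC, symmetrizability is an infinite list of conditions, one for each block length.

Boche and N\"otzel \cite{bn} then discovered that $\Cd$ is discontinuous. Their example has a qubit input and a jump of at least half a bit. They also showed that $\fri$ is a point of discontinuity if and only if
\begin{enumerate}
\item[(D1)] $\Cd(\fri)=0$,
\item[(D2)] $\Cr(\fri)>0$, and
\item[(D3)] every neighbourhood of $\fri$ contains a finite AVQC $\fri'$ with $\Cd(\fri')>0$.
\end{enumerate}
Related continuity questions for secrecy capacities are treated in \cite{bsp,bcdn}. Condition (D3) is not a test that can be carried out on $\fri$, and \cite{bn} does not decide whether it already follows from (D1) and (D2). The closest work on this point that we know is that of Seitz and N\"otzel \cite{sn}. For classical channels, they give a heuristic count and numerical evidence for the number of jammer choices at which symmetrizability stops being exceptional.

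Our first result makes (D3) explicit. We call an AVQC \emph{rigid} if a certain linear map built from it is surjective and the jammer can symmetrize it by a measurement with positive definite elements. Write $d$ and $k$ for the input and output dimensions. If $d=2$ or $|\bS|\leq d^2(k^2-1)+1$, then (D3) holds exactly for the AVQCs that are not rigid. If $d=2$ or the channels $\cn_s$ are affinely independent, all three conditions become single-letter.

Our second result holds in all dimensions $d,k\geq2$. If $|\bS|-1<\frac12(d^2-1)(k^2-1)$, then every AVQC that benefits from shared randomness is a point of discontinuity. For each larger number of jammer choices there is an AVQC around which shared randomness is needed on a whole neighbourhood. For channels from a qubit to a qubit, the transition lies between five and six choices.

Our third result concerns the height of the jumps. For $k\geq d(d+1)/2$ the largest height lies between $\log d-1+\frac1d$ and $\log(d+1)-1$. For $d=2$ it equals the lower value, so the example of \cite{bn} is extremal. For $d=k\to\infty$ it is $\frac12\log d-o(1)$.

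We do not determine the largest height exactly for $d\geq3$. Nor do we remove the restriction in the first result. Our last theorem shows that doing so is equivalent to proving that channels whose tensor powers all annihilate entanglement are entanglement breaking. To our knowledge this is open for $d\geq3$, see \cite{mrw,pgq}.

\section{Notation}

Throughout, $\hr$ and $\kr$ are complex Hilbert spaces of finite dimensions $d\geq2$ and $k\geq2$. The states on $\hr$ form the set $\cs(\hr)$, and $\pi$ denotes a maximally mixed state. The set of channels from $\hr$ to $\kr$ is $\mathcal C(\hr,\kr)$. We write $[n]=\{1,\ldots,n\}$, and $\mathfrak P(\bS)$ for the probability distributions on $\bS$. Logarithms have base two.

The relative entropy is $D(\cdot\|\cdot)$. The Holevo information of an ensemble $\{p_i,\rho_i\}$ sent through $\cn$ is $\chi(\{p_i,\rho_i\},\cn)$, and $\chi(\cn)$ is its maximum over ensembles. We use the standard bound
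\begin{equation}\label{eq:radius}
\chi(\cn)\leq\max_{\rho\ \mathrm{pure}}D(\cn(\rho)\|\omega)\qquad\text{for every state }\omega.
\end{equation}

Let $A$ be the real space of Hermitian operators on $\hr$, with inner product $\tr(xy)$. Let $B$ be the real space of traceless Hermitian operators on $\kr$. Their dimensions are
\[
a:=d^2,\qquad b:=k^2-1.
\]
We identify $A^{\otimes l}$ with the Hermitian operators on $\hr^{\otimes l}$, and a channel with its restriction to $A$. Put $\cn_\circ(x):=\tr(x)\pi$. The channels form a convex subset of the affine space $\cn_\circ+\Hom(A,B)$, which has dimension $ab$. Since its Choi matrix is positive definite, $\cn_\circ$ is an interior point of this subset.

Let $\Lambda$ be the space of antisymmetric bilinear maps $A\times A\to B$. Its dimension is $ba(a-1)/2$. For $X\in A$ and a linear map $E$ on $A$, put
\[
(X\wedge E)(x,y):=\tr(Xx)E(y)-\tr(Xy)E(x).
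\]
The maps $X\wedge E$ with $E\in\Hom(A,B)$ span $\Lambda$. If the $\cn_s$ are channels and $\sum_sX_s$ is a multiple of $\eins$, then $\sum_sX_s\wedge\cn_s$ has traceless values and so belongs to $\Lambda$.

As in \cite{bn}, continuity refers to the Hausdorff distance that the diamond norm induces on the finite subsets of $\mathcal C(\hr,\kr)$. The spaces $\hr$ and $\kr$ are kept fixed under perturbations.

\section{Definitions}

We write a finite AVQC as a family $\fri=\{\cn_s\}_{s\in\bS}\subset\mathcal C(\hr,\kr)$. Listing a channel several times affects none of the notions below. Put
\[
\cn_{s^l}:=\cn_{s_1}\otimes\cdots\otimes\cn_{s_l},\qquad P_l:=\conv\{\cn_{s^l}:s^l\in\bS^l\}.
\]

\begin{definition}[Capacities]
A deterministic code of length $l$ assigns to each message $i$ a state $\rho_i\in\cs(\hr^{\otimes l})$ and an element $D_i$ of a POVM on $\kr^{\otimes l}$. Its error under $s^l$ is the average of $1-\tr(D_i\cn_{s^l}(\rho_i))$ over the messages. A random code is a probability measure on deterministic codes with a common message set, and its error under $s^l$ is the expected error. The capacities $\Cd(\fri)$ and $\Cr(\fri)$ are the suprema of the rates at which deterministic, respectively random, codes make the error tend to zero uniformly in $s^l$.
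\end{definition}

\begin{definition}[Symmetrizability, \cite{abbn}]
The AVQC $\fri$ is $l$-symmetrizable if for every finite $F\subset\cs(\hr^{\otimes l})$ there are channels $\cn^\sigma\in P_l$, $\sigma\in F$, with $\cn^\sigma(\rho)=\cn^\rho(\sigma)$ for all $\rho,\sigma\in F$. It is symmetrizable if this holds for every $l$.
\end{definition}

We collect the known results on these capacities that we need.

\begin{theorem}[\cite{ab,abbn,bn}]\label{thm:known}
Let $\fri$ be a finite AVQC.
\begin{enumerate}
\item If $\fri$ is symmetrizable, then $\Cd(\fri)=0$. Otherwise $\Cd(\fri)=\Cr(\fri)>0$.
\item The function $\Cr$ is continuous. For every finite ensemble and every $\cn\in\conv(\fri)$,
\[
\min_{\cn'\in\conv(\fri)}\chi(\{p_i,\rho_i\},\cn')\leq\Cr(\fri)\leq\lim_{l\to\infty}\tfrac1l\chi(\cn^{\otimes l}).
\]
\item The function $\Cd$ is discontinuous at $\fri$ if and only if (D1), (D2) and (D3) hold.
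\end{enumerate}
\end{theorem}

At a point of discontinuity we thus have $\Cd(\fri)=0$ and $\limsup_{\fri'\to\fri}\Cd(\fri')=\Cr(\fri)$. We call $\Cr(\fri)$ the \emph{height} of the jump, and write $J(d,k)$ for the supremum of the heights in dimensions $d$ and $k$.

\begin{definition}[Symmetrizers, regularity and rigidity]
A \emph{symmetrizer} of $\fri$ is a family $(M_s)_{s\in\bS}$ in $A$ with
\begin{equation}\label{eq:symmetrizer}
\sum_sM_s=\eins,\qquad\sum_sM_s\wedge\cn_s=0.
\end{equation}
A subspace $V\subset\Hom(A,B)$ is \emph{regular} if
\[
A\wedge V:=\linspan\{X\wedge E:X\in A,\ E\in V\}=\Lambda.
\]
The AVQC $\fri$ is
\begin{enumerate}
\item \emph{qc-symmetrizable} if it has a symmetrizer with all $M_s\geq0$;
\item \emph{regular} if $V(\fri):=\linspan\{\cn_s-\cn_t:s,t\in\bS\}$ is regular;
\item \emph{rigid} if it is regular and has a symmetrizer with all $M_s$ positive definite.
\end{enumerate}
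\end{definition}

The notion of qc-symmetrizability is due to \cite{abbn}. The second equation in (\ref{eq:symmetrizer}) says that the bilinear map $(x,y)\mapsto\sum_s\tr(M_sx)\cn_s(y)$ is symmetric. Its tensor powers are then symmetric as well, so a qc-symmetrizable AVQC is symmetrizable. For fixed $\bS$ the qc-symmetrizable families form a closed set, because the set of POVMs is compact.

\section{Main Results}

We begin with the location of the discontinuities.

\begin{theorem}[Points of discontinuity]\label{thm:location}
Let $\fri$ be a finite AVQC with $\Cd(\fri)=0<\Cr(\fri)$.
\begin{enumerate}
\item If $\fri$ is not regular, then $\Cd$ is discontinuous at $\fri$.
\item If $\fri$ is rigid, then $\Cd$ vanishes on a neighbourhood of $\fri$.
\item Suppose that $d=2$ or $|\bS|\leq d^2(k^2-1)+1$. Then $\Cd$ is discontinuous at $\fri$ if and only if $\fri$ is not rigid.
\end{enumerate}
\end{theorem}

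\begin{corollary}[A single-letter criterion]\label{cor:single}
Let $\fri$ be a finite AVQC. Suppose that $d=2$ or that the channels $\cn_s$ are affinely independent. Then $\Cd$ is discontinuous at $\fri$ if and only if $\fri$ is qc-symmetrizable, $\conv(\fri)$ contains no constant channel, and $\fri$ is not rigid.
\end{corollary}

\begin{remark}
The criterion consists of two semidefinite feasibility problems, one linear feasibility problem and one rank computation. Part 1 of Theorem \ref{thm:location} has no restriction on $d$ or $|\bS|$. For example, if all output states of the $\cn_s$ commute, then the elements of $A\wedge V(\fri)$ take values in a proper subspace of $B$. Such an AVQC is therefore a point of discontinuity as soon as shared randomness helps.
\end{remark}

The next theorem says exactly when (D3) is redundant.

\begin{theorem}[The threshold]\label{thm:threshold}
Put $n_0:=1+\left\lceil\frac12(d^2-1)(k^2-1)\right\rceil$.
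\begin{enumerate}
\item Let $n<n_0$. An AVQC with $n$ channels is a point of discontinuity of $\Cd$ if and only if $\Cd(\fri)=0<\Cr(\fri)$. The families with $\Cd=0$ form a Lebesgue null set in $\mathcal C(\hr,\kr)^n$.
\item Let $n\geq n_0$. There is an AVQC with $n$ distinct channels that has a neighbourhood on which $\Cd=0<\Cr$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Height of the jumps]\label{thm:height}
\leavevmode
\begin{enumerate}
\item Every finite AVQC with $\Cd(\fri)=0$ satisfies
\[
\Cr(\fri)\leq\min\Big\{\log\frac{d+1}2,\ \frac12\log k\Big\}.
\]
If in addition $\fri$ is qc-symmetrizable, which is automatic for $d=2$, then $\Cr(\fri)\leq\log d-1+\frac1d$.
\item If $k\geq d(d+1)/2$, then
\[
\log d-1+\frac1d\leq J(d,k)\leq\log d-1+\frac{1.45}d.
\]
Moreover, $J(2,k)=\frac12$ for all $k\geq3$.
\item As $k\to\infty$, we have $J(d,k)=\frac12\log k-o(1)$, uniformly in $d\geq k$.
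\end{enumerate}
\end{theorem}

\begin{remark}
Part 1 also gives a sufficient condition for stability. If $\Cr(\fri)$ exceeds the displayed bound, then $\Cd(\fri)=\Cr(\fri)$ and $\Cd$ is continuous at $\fri$.
\end{remark}

It remains to explain the restriction in part 3 of Theorem \ref{thm:location}. Call a linear map $T:A\to A$ \emph{annihilating} if, for every $l$ and every $\sigma\in\cs(\hr^{\otimes l})$, the operator $T^{\otimes l}(\sigma)$ is a sum of $l$-fold tensor products of positive semidefinite operators. Channels with this property are called $\infty$-locally entanglement annihilating in \cite{mrw}. Consider the statement
\begin{equation}\tag{$\mathrm H_d$}
\text{every annihilating channel in }\mathcal C(\cc^d,\cc^d)\text{ is entanglement breaking.}
\end{equation}

\begin{theorem}[The remaining case]\label{thm:remaining}
For each $d\geq2$ the following are equivalent.
\begin{enumerate}
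\item The statement $(\mathrm H_d)$ holds.
\item For every $k\geq2$, a finite AVQC with input dimension $d$, output dimension $k$ and $\Cd(\fri)=0<\Cr(\fri)$ is a point of discontinuity if and only if it is not rigid.
\end{enumerate}
\end{theorem}

\section{Proofs}

After one preparatory subsection, the theorems are proved in the order of their statements.

\subsection{From symmetrizability to symmetrizers}

We first observe that the jammer's symmetrizing channel depends linearly on the state that he imitates. A similar observation is used in the proof of Lemma 1 of \cite{bn}.

\begin{lemma}\label{lem:linear}
Let $\fri$ be $l$-symmetrizable. Then there is a symmetric bilinear map $\Gamma_l$ on $A^{\otimes l}\times A^{\otimes l}$ with $\Gamma_l(\sigma,\cdot)\in P_l$ for every state $\sigma$.

If $\fri$ is $1$-symmetrizable, it has a symmetrizer. If in addition the $\cn_s$ are affinely independent, it is qc-symmetrizable.
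\end{lemma}

\begin{proof}
Fix a basis $(\beta_i)$ of $A^{\otimes l}$ that consists of states. Let $F$ be a finite set of states containing this basis, and choose channels $\cn^\sigma$, $\sigma\in F$, as in the definition of $l$-symmetrizability. Define a bilinear map by $\Gamma(\beta_i,\cdot):=\cn^{\beta_i}$. It is symmetric on pairs of basis elements, hence symmetric. For $\sigma\in F$ and all $i$,
\[
\Gamma(\sigma,\beta_i)=\cn^{\beta_i}(\sigma)=\cn^\sigma(\beta_i),
\]
so $\Gamma(\sigma,\cdot)=\cn^\sigma$. The symmetric bilinear maps with $\Gamma(\sigma,\cdot)\in P_l$ for all $\sigma\in F$ thus form a nonempty compact set. As $F$ varies, these sets have the finite intersection property. Take $\Gamma_l$ in their intersection.

Now let $l=1$. Write $\Gamma_1(\beta_i,\cdot)=\sum_sp_i(s)\cn_s$ with $p_i\in\mathfrak P(\bS)$, and define $M_s\in A$ by $\tr(M_s\beta_i)=p_i(s)$. Then $\sum_sM_s=\eins$ and $\Gamma_1(x,\cdot)=\sum_s\tr(M_sx)\cn_s$, so $(M_s)$ is a symmetrizer. If the $\cn_s$ are affinely independent, the numbers $\tr(M_s\sigma)$ are the unique barycentric coordinates of $\Gamma_1(\sigma,\cdot)\in P_1$. They are therefore nonnegative for every state $\sigma$.
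\end{proof}

For affinely dependent channels we use all block lengths. The next lemma replaces the maps $\Gamma_l$ by tensor powers of one map, which need not be symmetric.

\begin{lemma}\label{lem:power}
Let $\fri$ be symmetrizable. There is a bilinear map $\Gamma$ on $A\times A$ such that $\Gamma^{\otimes l}(\sigma,\cdot)$ and $\Gamma^{\otimes l}(\cdot,\sigma)$ lie in $P_l$ for all $l$ and all $\sigma\in\cs(\hr^{\otimes l})$.
\end{lemma}

\begin{proof}
Let $G_l$ be the set of bilinear maps $\Theta$ on $A^{\otimes l}\times A^{\otimes l}$ with $\Theta(\sigma,\cdot),\Theta(\cdot,\sigma)\in P_l$ for all states $\sigma$. It is compact, convex and invariant under permutations of the $l$ positions. By Lemma \ref{lem:linear} it is not empty.

Fix a basis $\beta_1,\ldots,\beta_a$ of $A$ consisting of states, and a POVM $(Q_y)_{y\in[k^2]}$ that is a basis of the Hermitian operators on $\kr$. Put $Z:=[a]^2\times[k^2]$. The formula
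\[
p_\theta(i,j,y):=a^{-2}\tr\big(Q_y\,\theta(\beta_i,\beta_j)\big)
\]
is a linear isomorphism from the Hermitian-valued bilinear maps $\theta$ on $A\times A$ onto $\rr^Z$. Its $l$-th tensor power identifies $G_l$ with a subset of $\mathfrak P(Z^l)$.

We claim that conditioning an element $\Theta$ of $G_{l+1}$ on a last letter $z=(i,j,y)$ of positive probability gives an element of $G_l$. The conditional distribution corresponds to a positive multiple of
\[
\Theta_z(x,x'):=\tr_{l+1}\big[(\eins\otimes Q_y)\,\Theta(x\otimes\beta_i,x'\otimes\beta_j)\big].
\]
For a state $\sigma$, write $\Theta(\sigma\otimes\beta_i,\cdot)=\sum q(s^{l+1})\cn_{s^{l+1}}$ with $q\in\mathfrak P(\bS^{l+1})$. Then
\[
\Theta_z(\sigma,\cdot)=\sum_{s^{l+1}}q(s^{l+1})\tr\big(Q_y\cn_{s_{l+1}}(\beta_j)\big)\,\cn_{s^l}
\]
is a nonnegative combination of the $\cn_{s^l}$. The same holds for $\Theta_z(\cdot,\sigma)$. Hence $\tr\Theta_z(\sigma,\rho)$ depends neither on the state $\rho$ nor on the state $\sigma$. Dividing $\Theta_z$ by this constant proves the claim. By convexity, the marginals of elements of $G_{l+1}$ also lie in $G_l$.

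Choose a permutation invariant element of each $G_L$, and pass to a subsequence along which all marginals converge. The limits define an exchangeable sequence $z_1,z_2,\ldots$ whose $l$-letter marginals lie in $G_l$. By de Finetti's theorem, the sequence is i.i.d.\ conditionally on its limiting empirical distribution $\mathbf p$.

By the claim, the conditional law of $(z_1,\ldots,z_l)$ given $z_{l+1},\ldots,z_L$ lies in $G_l$. Since $\mathbf p$ is a function of $z_{l+1},z_{l+2},\ldots$, the martingale convergence theorem shows that this law tends almost surely to $\mathbf p^{\otimes l}$ as $L\to\infty$. Thus, almost surely, $\mathbf p^{\otimes l}\in G_l$ for all $l$. Let $\Gamma$ correspond to one such value of $\mathbf p$.
\end{proof}

The separation argument in the next proof follows Aubrun and M\"uller-Hermes \cite{am} and Pl\'avala, G\"uhne and Quintino \cite{pgq}. The reduction by twirling follows \cite{mrw}. The validity of $(\mathrm H_2)$ is known, and we include its short derivation.

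\begin{lemma}\label{lem:qubit}
The statement $(\mathrm H_2)$ holds. If $(\mathrm H_d)$ holds, then every symmetrizable finite AVQC with input dimension $d$ is qc-symmetrizable.
\end{lemma}

\begin{proof}
Let $\vartheta$ denote transposition. Theorem 2 of \cite{mrw} states that a linear map $S$ from $2\times2$ matrices to a matrix algebra, all of whose tensor powers are positive, has the property that $S$ or $\vartheta\circ S$ is completely positive. If $T$ is an annihilating qubit channel, this applies to $S(x):=T(x)\oplus\vartheta(T(x))$. In either case $\vartheta\circ T$ is completely positive. The Choi matrix of $T$ is then a two-qubit state with positive partial transpose, hence separable \cite{hhh}. This proves $(\mathrm H_2)$.

Now assume $(\mathrm H_d)$, and take $\Gamma$ from Lemma \ref{lem:power}. Put $U:=\linspan_\rr\{\cn_s\}$ and define $\Phi:A\to U$ by $\Phi(x):=\Gamma(x,\cdot)$. We show that $\Phi$ lies in the convex cone
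\[
\Big\{x\mapsto\sum_s\tr(M_sx)\cn_s\ :\ M_s\geq0\text{ for all }s\Big\}.
\]
This cone is closed. Indeed, $\sum_s\tr M_s$ is a linear function of the represented map, so the $M_s$ stay bounded along a convergent sequence.

Suppose that $\Phi$ is not in the cone, and write $\Tr$ for the trace of an endomorphism of $A$. Separation gives a linear map $W:U\to A$ with $\Tr(W\circ\Phi)<0$ and $\tr(MW(\cn_s))\geq0$ for all $M\geq0$ and all $s$. Thus $W(\cn_s)\geq0$. Since $\Phi^{\otimes l}(\sigma)\in P_l$ for all states $\sigma$, the map $T:=W\circ\Phi$ is annihilating.

The Haar average $\bar T(x):=\int u^*T(uxu^*)u\,du$ is annihilating too, because $\bar T^{\otimes l}$ is an average of conjugates of $T^{\otimes l}$ by product unitaries. By covariance,
\[
\bar T(x)=\alpha\tr(x)\eins-\beta x,\qquad\text{where}\quad\alpha d-\beta d^2=\Tr T<0.
\]
Positivity of $\bar T$ gives $\alpha\geq\max\{0,\beta\}$, and so $\alpha\geq\beta>0$. The Choi matrix of $\vartheta\circ\bar T$ is $\alpha\eins$ minus $\beta$ times the flip, which is positive semidefinite. Hence $(\alpha d-\beta)^{-1}\vartheta\circ\bar T$ is an annihilating channel. By $(\mathrm H_d)$ it is entanglement breaking, so $\bar T$ is completely positive. But Kraus operators $K_i$ for $\bar T$ give $\Tr\bar T=\sum_i|\tr K_i|^2\geq0$, a contradiction.

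The same argument applies to the second argument of $\Gamma$. We obtain $M_s,M_s'\geq0$ with
\[
\Gamma(x,y)=\sum_s\tr(M_sx)\cn_s(y)=\sum_s\tr(M'_sy)\cn_s(x).
\]
Taking traces shows that both families are POVMs. Their average is a symmetrizer, since it represents the symmetric map $\frac12(\Gamma(x,y)+\Gamma(y,x))$.
\end{proof}

\subsection{Locating the discontinuities}

\begin{lemma}\label{lem:irregular}
If $\fri$ is not regular, then there are families of channels $(\cn'_s)_{s\in\bS}$, arbitrarily close to $(\cn_s)_{s\in\bS}$, that have no symmetrizer.
\end{lemma}

\begin{proof}
Mixing every $\cn_s$ with the same small proportion of $\cn_\circ$ leaves $V:=V(\fri)$ unchanged. We may therefore assume that all $\cn_s$ are interior points of $\mathcal C(\hr,\kr)$.

Choose a linear functional $\tau\neq0$ on $\Lambda$ that vanishes on $A\wedge V$. Then
\[
A_\tau:=\{X\in A:\tau(X\wedge E)=0\text{ for all }E\in\Hom(A,B)\}
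\]
is a proper subspace of $A$. Hence there are invertible linear maps $g:A\to A$, arbitrarily close to the identity, whose adjoints satisfy $g^*\eins\notin A_\tau$. For $\Omega\in\Lambda$ put $\tau'(\Omega):=\tau(\Omega(g\,\cdot,g\,\cdot))$. Then
\[
\tau'(X\wedge E)=\tau\big((g^*X)\wedge(E\circ g)\big).
\]
It follows that $\tau'$ vanishes on $X\wedge(E\circ g^{-1})$ for all $X\in A$ and $E\in V$, and that the functional $F\mapsto\tau'(\eins\wedge F)$ on $\Hom(A,B)$ is not zero.

Fix $s_0\in\bS$, and for $F\in\Hom(A,B)$ set
\[
\cn'_s:=\cn_{s_0}+F+(\cn_s-\cn_{s_0})\circ g^{-1}.
\]
If $F$ is small and $g$ is close to the identity, these are channels close to the $\cn_s$. Whenever $\sum_sM_s=\eins$, we have
\[
\tau'\Big(\sum_sM_s\wedge\cn'_s\Big)=\tau'(\eins\wedge\cn_{s_0})+\tau'(\eins\wedge F).
\]
The right side does not depend on $(M_s)$, and there are arbitrarily small $F$ for which it is nonzero. For these $F$ there is no symmetrizer.
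\end{proof}

The next lemma is an instance of the principle that surjectivity and strict feasibility make a linear conic system stable \cite{robinson}.

\begin{lemma}\label{lem:open}
Let $\fri$ be rigid. Then every family of channels $(\cn'_s)_{s\in\bS}$ sufficiently close to $(\cn_s)_{s\in\bS}$ is rigid, and $\Cd$ vanishes on a neighbourhood of $\fri$.
\end{lemma}

\begin{proof}
Let $(M_s)$ be a positive definite symmetrizer of $\fri$. For a family $\fri'=(\cn'_s)_{s\in\bS}$, consider the linear map
\[
L':\Big\{(X_s)\in A^{\bS}:\sum_sX_s=0\Big\}\to\Lambda,\qquad(X_s)\mapsto\sum_sX_s\wedge\cn'_s.
\]
Its range is $A\wedge V(\fri')$, so it is surjective at $\fri'=\fri$. For all nearby families it is therefore surjective and has a right inverse of uniformly bounded norm.

The residual $\sum_sM_s\wedge\cn'_s\in\Lambda$ tends to zero as $\fri'\to\fri$. Hence it equals $L'((X_s))$ for some $(X_s)$ tending to zero. For $\fri'$ close enough, $(M_s-X_s)$ is a positive definite symmetrizer of $\fri'$.

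Finally, every finite AVQC close to $\fri$ in Hausdorff distance contains such a family $(\cn'_s)_{s\in\bS}$, possibly with repetitions. It is therefore symmetrizable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:location}]
By Theorem \ref{thm:known} we have to decide whether (D3) holds.

1) The families from Lemma \ref{lem:irregular} are not $1$-symmetrizable, by Lemma \ref{lem:linear}. They have positive deterministic capacity, so (D3) holds.

2) This is Lemma \ref{lem:open}.

3) In view of parts 1 and 2, it remains to prove (D3) when $\fri$ has no positive definite symmetrizer. Let $n:=|\bS|$, and for $0<\varepsilon<1$ let $\fri^\varepsilon$ consist of the channels
\[
\cn^\varepsilon_s:=(1-\varepsilon)\cn_s+\frac\varepsilon n\sum_t\cn_t.
\]
If a POVM $(M_s)$ were a symmetrizer of $\fri^\varepsilon$, then $((1-\varepsilon)M_s+\frac\varepsilon n\eins)_s$ would be a positive definite symmetrizer of $\fri$. Thus $\fri^\varepsilon$ is not qc-symmetrizable.

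If $(\mathrm H_d)$ holds, and in particular if $d=2$, Lemma \ref{lem:qubit} gives $\Cd(\fri^\varepsilon)>0$. Letting $\varepsilon\to0$ proves (D3).

Suppose instead that $n\leq ab+1$. The channels form a convex body of dimension $ab$, so the affinely independent families are dense in $\mathcal C(\hr,\kr)^n$. The families that are not qc-symmetrizable form an open set. Hence there are affinely independent families arbitrarily close to $\fri^\varepsilon$ that are not qc-symmetrizable. By Lemma \ref{lem:linear} they have positive deterministic capacity, and (D3) follows again.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:single}]
By Lemmas \ref{lem:linear} and \ref{lem:qubit}, condition (D1) is equivalent to qc-symmetrizability.

If $\conv(\fri)$ contains a constant channel, the upper bound in Theorem \ref{thm:known} gives $\Cr(\fri)=0$. Otherwise take the uniform ensemble on a basis of $A$ consisting of states. Its Holevo information is positive on the compact set $\conv(\fri)$, and the lower bound gives $\Cr(\fri)>0$.

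An affinely independent family has at most $ab+1$ members. Part 3 of Theorem \ref{thm:location} therefore applies in both cases.
\end{proof}

\subsection{The threshold}

A regular subspace $V$ satisfies $a\dim V\geq\dim\Lambda$, that is,
\begin{equation}\label{eq:count}
\dim V\geq\tfrac12b(a-1).
\end{equation}
We show that this count is sharp. In the following lemma $A$ and $B$ are arbitrary Euclidean spaces, and the inner product of $A$ takes the place of $\tr(Xx)$.

\begin{lemma}\label{lem:rank}
For all $a\geq1$ and $b\geq2$ there is a regular subspace of $\Hom(\rr^a,\rr^b)$ of dimension $m:=\lceil b(a-1)/2\rceil$.
\end{lemma}

\begin{proof}
Identify $E\in\Hom(\rr^a,\rr^b)$ with its list of columns $(E_1,\ldots,E_a)\in Y:=(\rr^b)^a$. A functional on $\Lambda$ is given by an array $(t_{ij})_{i,j\in[a]}$ of vectors in $\rr^b$ with $t_{ij}=-t_{ji}$. Its value on $e_i\wedge E$ is $\sum_j\langle t_{ij},E_j\rangle$.

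Call a subspace $W\subset Y$ \emph{good} if the only antisymmetric array with all rows in $W$ is zero. Then $V$ is regular if and only if $V^\perp$ is good. We must find a good subspace of dimension
\[
w:=ab-m=\lfloor b(a+1)/2\rfloor.
\]
We use induction from $a$ to $a+2$.

\emph{Initial cases.} For $a=1$ take $W=Y$. For $a=2$, let $P,Q:\rr^b\to\rr^{\lceil b/2\rceil}$ select the first and the last $\lceil b/2\rceil$ coordinates, and take $W:=\{(x,y):Px+Qy=0\}$. This space has dimension $\lfloor3b/2\rfloor$. An antisymmetric array has rows $(0,t)$ and $(-t,0)$. If both lie in $W$, then $Pt=Qt=0$, so $t=0$.

\emph{Choosing $W$ in general position.} Suppose that a good subspace of dimension $w$ exists for $a$. Let $g:=\mathrm{diag}(1,\ldots,b)$ act on $\rr^b$, and componentwise on $Y$. Its eigenspaces $Y_1,\ldots,Y_b$ in $Y$ have dimension $a$. We claim that some subspace $W$ of dimension $w$ has all three properties
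\begin{equation}\label{eq:generic}
W\text{ is good},\qquad W+gW=Y,\qquad\dim(W\cap Y_c)\leq1\quad\text{for all }c\in[b].
\end{equation}
Each property is a lower bound on the ranks of matrices that depend polynomially on a basis of $W$. If it holds for one $W$, it therefore holds on a dense open subset of the Grassmannian. So we may check the three properties separately.

The first is the induction hypothesis. For the second, list the standard basis of $Y$ so that the eigenvalues run through $1,\ldots,b$ cyclically, and group consecutive vectors into pairs. The two vectors of a pair have different eigenvalues, so their sum $v$ and the vector $gv$ span both of them. The sums of the pairs, together with the unpaired vector if there is one, span a space $W_0$ of dimension $\lceil ab/2\rceil\leq w$ with $W_0+gW_0=Y$. Any $W\supset W_0$ will do. For the third, a generic $W$ meets each $Y_c$ in dimension $\max\{0,a-m\}$, and $m\geq a-1$ because $b\geq2$.

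Fix $W$ as in (\ref{eq:generic}), and put $U:=W\cap g^{-1}W$. Then $\dim U=2w-ab\leq b$.

\emph{A commutator that is injective on $U$.} We construct a linear map $\alpha:Y\to\rr^b$ such that $\alpha g-g\alpha$ is injective on $U$. The $c$-th coordinate of $\alpha g-g\alpha$ is $\alpha_c\circ(g-c)$. By the choice of $\alpha_c$, it can be made equal to any functional $\phi_c$ that vanishes on $Y_c$. We thus need such functionals $\phi_1,\ldots,\phi_b$ whose common kernel $K$ in $U$ is zero.

If $\dim U\leq1$ they exist, since a nonzero vector lies in at most one $Y_c$. Otherwise $U$ lies in no $Y_c$, by (\ref{eq:generic}). Choose the $\phi_c$ so that $\dim K$ is minimal. We may assume that none of them vanishes on $U$, since replacing such a functional cannot enlarge $K$.

Suppose that $K\neq0$. As $\dim U\leq b$, the restrictions $\phi_c|_U$ satisfy a nontrivial linear relation, and this relation involves at least two indices $c\neq c'$. Omitting $\phi_c$ does not change $K$. By minimality, every functional that vanishes on $Y_c$ must then vanish on $K$, so $K\subset Y_c$. In the same way $K\subset Y_{c'}$, which contradicts $Y_c\cap Y_{c'}=0$.

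\emph{The induction step.} Define
\[
W':=\{(x,u,v)\in W\times\rr^b\times\rr^b:\alpha x-gu+v=0\}\subset(\rr^b)^{a+2}.
\]
Its dimension is $w+b=\lfloor b(a+3)/2\rfloor$. Consider an antisymmetric array of size $a+2$ with all rows in $W'$. Its upper left $a\times a$ block has rows in $W$, and so vanishes. The last two rows have the form $(x,0,t)$ and $(y,-t,0)$ with $x,y\in W$, and row $i\leq a$ is $(0,-x_i,-y_i)$.

The first $a$ rows give $y=gx$, so $x\in U$. The last two give
\[
\alpha x+t=0,\qquad\alpha gx+gt=0.
\]
Hence $(\alpha g-g\alpha)x=0$. It follows that $x=0$, and then $y=0$ and $t=0$. Thus $W'$ is good.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
1) If $n<n_0$, then $\dim V(\fri)\leq n-1<\frac12b(a-1)$. By (\ref{eq:count}), $\fri$ is not regular. The first assertion follows from Theorems \ref{thm:known} and \ref{thm:location}.

The families in $\mathcal C(\hr,\kr)^n$ that have a symmetrizer form a semialgebraic set, by the Tarski--Seidenberg theorem. By Lemma \ref{lem:irregular} this set has empty interior, so it is a null set. By Lemma \ref{lem:linear} it contains all families with $\Cd=0$.

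2) Take a regular subspace $V$ of dimension $m=n_0-1$ from Lemma \ref{lem:rank}. Since $n\geq m+1$, there are distinct $E_1,\ldots,E_n\in V$ that span $V$ affinely and have sum zero. Scale them so that the maps $\cn_\circ+E_s$ are interior points of $\mathcal C(\hr,\kr)$. This family is regular. It has the symmetrizer $M_s=\eins/n$, because $\eins\wedge\cn_\circ=0$. It is therefore rigid.

The constant channels lie in $\cn_\circ+V_0$, where $V_0:=\{x\mapsto\tr(x)c:c\in B\}$ has dimension $b$. As $m+b<ab$, there are arbitrarily small $F\in\Hom(A,B)$ outside $V+V_0$. Put
\[
\fri:=\{\cn_\circ+F+E_s\}_{s\in[n]}.
\]
For small $F$ this AVQC is rigid by Lemma \ref{lem:open}, so $\Cd$ vanishes near it. Its convex hull lies in $\cn_\circ+F+V$ and contains no constant channel. As in the proof of Corollary \ref{cor:single}, we get $\Cr(\fri)>0$. By continuity, $\Cr$ is positive near $\fri$.
\end{proof}

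\begin{remark}
Lemmas \ref{lem:irregular}, \ref{lem:open} and \ref{lem:rank} and the last proof apply equally when $A$ and $B$ are replaced by their subspaces of diagonal matrices. This covers classical channels with $|\mathbf X|\geq2$ inputs and $|\mathbf Y|\geq3$ outputs. The symmetrizable ones form a null set if $|\bS|-1<\frac12(|\mathbf X|-1)(|\mathbf Y|-1)$, and a set with interior points otherwise. The heuristic count in \cite{sn} has $|\mathbf Y|$ in place of $|\mathbf Y|-1$.
\end{remark}

\subsection{The height of the jumps}

The first estimate below tensorizes a quadratic inequality, in the manner of Witsenhausen's theorem on maximal correlation \cite{witsenhausen}. This allows us to bound the regularized Holevo information without an additivity assumption. The second estimate adapts an argument known from list decoding for classical arbitrarily varying channels \cite{hughes}.

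\begin{proof}[Proof of Theorem \ref{thm:height}, part 1]
Let $\Cd(\fri)=0$, and take the maps $\Gamma_l$ from Lemma \ref{lem:linear}.

\emph{The bound $\log\frac{d+1}2$.} Put $\cn:=\Gamma_1(\pi,\cdot)\in\conv(\fri)$ and $\omega:=\cn(\pi)$. On the Hermitian operators supported within the support of $\omega$, use the inner product
\[
\langle X,X'\rangle_\omega:=\tr(X\omega^{-1/2}X'\omega^{-1/2}).
\]
If $\omega=\sum_up_u\omega_u$ is a mixture of states with weights $p_u>0$, then for all real numbers $f_u$,
\begin{equation}\label{eq:contraction}
\Big\|\sum_up_uf_u\omega_u\Big\|_\omega^2\leq\sum_up_uf_u^2.
\end{equation}
Indeed, the matrix with entries $p_up_v\langle\omega_u,\omega_v\rangle_\omega$ is symmetric and entrywise nonnegative, and its row sums are the $p_u$. So (\ref{eq:contraction}) follows from $f_uf_v\leq\frac12(f_u^2+f_v^2)$.

Let $x\in A$ be traceless, with spectral decomposition $x=\sum_{i=1}^dx_ie_i$ into rank one projections. The states $\omega_{ij}:=\Gamma_1(e_i,e_j)$ satisfy $\omega_{ij}=\omega_{ji}$. Hence
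\[
\omega=\frac1{d^2}\sum_{i,j}\omega_{ij},\qquad\cn(x)=\frac1{d^2}\sum_{i,j}\frac d2(x_i+x_j)\,\omega_{ij}.
\]
By (\ref{eq:contraction}),
\[
\|\cn(x)\|_\omega^2\leq\frac14\sum_{i,j}(x_i+x_j)^2=\frac d2\tr x^2.
\]
Also $\langle\cn(x),\omega\rangle_\omega=\tr\cn(x)=0$ and $\|\omega\|_\omega=1$. Splitting an arbitrary $x\in A$ into $\tr(x)\pi$ and a traceless part, we obtain
\[
\|\cn(x)\|_\omega^2\leq\frac12(\tr x)^2+\frac d2\tr x^2.
\]

An inequality between positive semidefinite quadratic forms passes to their tensor powers. For $\rho\in\cs(\hr^{\otimes l})$ with marginals $\rho_I$, $I\subset[l]$, this gives
\[
\|\cn^{\otimes l}(\rho)\|^2_{\omega^{\otimes l}}\leq2^{-l}\sum_{I\subset[l]}d^{|I|}\tr\rho_I^2\leq\Big(\frac{d+1}2\Big)^l.
\]
The logarithm of the left side is the sandwiched R\'enyi divergence of order two, which is at least the relative entropy \cite{mdsft}. By (\ref{eq:radius}) we get $\chi(\cn^{\otimes l})\leq l\log\frac{d+1}2$, and Theorem \ref{thm:known} gives the bound.

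\emph{The bound $\frac12\log k$.} Let $0<R<\Cr(\fri)$ and $0<\lambda<1$. For infinitely many $l$ there is a random code with at least $2^{lR}$ messages and error at most $\lambda$ for all $s^l$. Since $\bS^l$ is finite, Carath\'eodory's theorem allows us to assume that it has finite support.

Let the random variable $X$ consist of the chosen deterministic code and an independent uniform message, and let $\rho_X$ be the transmitted state. Let $X'$ be an independent copy of $X$. Prepare an output system $O$ in the state $\Gamma_l(\rho_{X'},\rho_X)$.

After averaging over $X'$, the state $\rho_X$ has passed through a fixed channel in $P_l$. Given the code, the message can thus be decoded from $O$ with error at most $\lambda$. Fano's inequality and the Holevo bound give
\[
I(X;O)\geq(1-\lambda)lR-1.
\]
Since $\Gamma_l$ is symmetric, $I(X';O)=I(X;O)$. Since $X$ and $X'$ are independent, $I(X';O)\leq I(X';O|X)$. Therefore
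\[
2(1-\lambda)lR-2\leq I(X;O)+I(X';O|X)=I(XX';O)\leq l\log k.
\]
Letting $l\to\infty$ and $\lambda\to0$ gives $R\leq\frac12\log k$.

\emph{The qc-symmetrizable case.} For $d=2$ we are in this case by Lemma \ref{lem:qubit}. We may now take $\Gamma_1(x,y)=\sum_s\tr(M_sx)\cn_s(y)$ with a POVM $(M_s)$. By symmetry, $\cn(x)=\sum_s\tr(M_sx)\cn_s(\pi)$. So $\cn$ is entanglement breaking, and $\chi(\cn^{\otimes l})=l\chi(\cn)$ by Shor's theorem \cite{shor}.

Extend a pure state $e_1$ to orthogonal rank one projections $e_1,\ldots,e_d$, and let $\mathbf i,\mathbf j$ be independent and uniform on $[d]$. The preparation map $\{i,j\}\mapsto\Gamma_1(e_i,e_j)$ is well defined on unordered pairs. It sends the law of $\{1,\mathbf j\}$ to $\cn(e_1)$ and the law of $\{\mathbf i,\mathbf j\}$ to $\omega$. By data processing,
\begin{equation}\label{eq:pairs}
D(\cn(e_1)\|\omega)\leq\frac1d\log d+\frac{d-1}d\log\frac d2=\log d-1+\frac1d.
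\end{equation}
The bound follows from (\ref{eq:radius}) and Theorem \ref{thm:known}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:height}, parts 2 and 3]
Both examples have the form used in \cite{bn}. Let $n\leq d$, let $M_1,\ldots,M_n$ be nonzero orthogonal projections with sum $\eins$, and let $\omega_{is}=\omega_{si}$ be states on $\kr$. Put
\[
\cn_s(x):=\sum_{i=1}^n\tr(M_ix)\,\omega_{is},\qquad s\in[n].
\]
Then $(M_s)$ is a symmetrizer, so $\Cd(\fri)=0$. As $n\leq d<n_0$, Theorem \ref{thm:threshold} shows that $\fri$ is a point of discontinuity whenever $\Cr(\fri)>0$.

Take the uniform ensemble on the states $M_i/\tr M_i$. Its Holevo information under $\sum_sp(s)\cn_s$ is a convex function of $p\in\mathfrak P([n])$. In both examples this function is invariant under a transitive group of permutations of $[n]$, so it is smallest at the uniform distribution. By Theorem \ref{thm:known}, its value there is a lower bound for $\Cr(\fri)$.

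2) Let $n=d$. Assign orthogonal pure states on $\kr$ to the $d(d+1)/2$ unordered pairs from $[d]$, repetitions allowed, and let $\omega_{is}$ be the state assigned to $\{i,s\}$. For $d=2$ this is the example of \cite{bn}, which embeds the classical adder channel of \cite{bbt}. The group consists of all permutations. For uniform $p$, the Holevo information is the classical relative entropy computed in (\ref{eq:pairs}), namely $\log d-1+\frac1d$.

The upper bound follows from part 1 and $\log(1+\frac1d)\leq\frac{\log e}d\leq\frac{1.45}d$. For $d=2$, the last assertion of part 1 gives the matching upper bound $\frac12$.

3) Let $q$ be the largest prime with $q^2+q\leq k$, and let $n=q^2\leq d$. Identify $[n]$ with the affine plane $\mathbb F_q^2$, and assign orthogonal pure states on $\kr$ to its $q^2+q$ lines. For $i\neq s$, let $\omega_{is}$ be the state of the line through $i$ and $s$. Let $\omega_{ii}$ be the uniform mixture of the states of the $q+1$ lines through $i$. The group consists of the translations.

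For uniform $p$, the input $i$ produces a uniformly distributed line through $i$. The Holevo information is therefore $\log(q^2+q)-\log(q+1)=\log q$. Together with part 1 this gives
\[
\log q\leq J(d,k)\leq\tfrac12\log k.
\]
By the prime number theorem, $q/\sqrt k\to1$ as $k\to\infty$.
\end{proof}

\subsection{The remaining case}

\begin{proof}[Proof of Theorem \ref{thm:remaining}]
The proof of part 3 of Theorem \ref{thm:location} shows that the first statement implies the second.

Suppose that $(\mathrm H_d)$ fails, and let $T_0$ be an annihilating channel that is not entanglement breaking. We construct a point of continuity with $\Cd=0<\Cr$ that is not qc-symmetrizable, and hence not rigid.

Let $\Delta(x):=(1-\varepsilon)x+\varepsilon\tr(x)\pi$. The entanglement breaking channels form a closed set, so $T:=\Delta\circ T_0$ is not entanglement breaking for small $\varepsilon>0$. The compact set $\Delta(\cs(\hr))$ lies in the relative interior of $\cs(\hr)$. It is therefore contained in the convex hull of finitely many states $\tau_s$, $s\in\bS$. Since $T_0$ is annihilating, for every state $\sigma$ on $\hr^{\otimes l}$ there is $p_\sigma\in\mathfrak P(\bS^l)$ with
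\[
T^{\otimes l}(\sigma)=\sum_{s^l}p_\sigma(s^l)\,\tau_{s_1}\otimes\cdots\otimes\tau_{s_l}.
\]
Write $u\odot v:=\frac12(u\otimes v+v\otimes u)$. Put $\kr:=\hr\otimes\hr$ and
\[
\cn_s(x):=T(x)\odot\tau_s,\qquad\Gamma(x,y):=T(x)\odot T(y).
\]
Then $\sum_{s^l}p_\sigma(s^l)\cn_{s^l}(\rho)=\Gamma^{\otimes l}(\rho,\sigma)$ is symmetric in $\rho$ and $\sigma$. So $\{\cn_s\}$ is symmetrizable.

Suppose that a POVM $(M_s)$ were a symmetrizer, and put $E(x):=\sum_s\tr(M_sx)\tau_s$. For all states $\rho,\sigma$ we would have
\[
T(\rho)\odot E(\sigma)=T(\sigma)\odot E(\rho).
\]
A partial trace shows that $c:=E(\rho)-T(\rho)$ does not depend on $\rho$. Substituting back gives $(T(\rho)-T(\sigma))\odot c=0$. The channel $T$ is not constant, and the symmetric product of two nonzero operators is nonzero. Hence $c=0$, so $T=E$ is entanglement breaking, a contradiction. Thus $\{\cn_s\}$ is not qc-symmetrizable.

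Compose all $\cn_s$ with one slightly depolarizing channel on $\kr$. Since this channel is injective, the family remains symmetrizable and not qc-symmetrizable. We may therefore assume that the $\cn_s$ are interior points of $\mathcal C(\hr,\kr)$.

Let $F_0,\ldots,F_{ab}$ be the vertices of a simplex in $\Hom(A,B)$ with $0$ in its interior, and put
\[
\fri:=\{\cn_s+\eta F_j:s\in\bS,\ 0\leq j\leq ab\}.
\]
For small $\eta>0$ this is an AVQC, and by closedness it is not qc-symmetrizable. Every finite AVQC close enough to $\fri$ contains all the $\cn_s$ in its convex hull and is thus symmetrizable. So $\Cd$ vanishes near $\fri$.

Finally, $\conv(\fri)$ contains no constant channel. Otherwise the weights of the corresponding convex combination, multiplied by $\eins$, would be a positive semidefinite symmetrizer. Hence $\Cr(\fri)>0$, and the second statement fails.
\end{proof}

\end{document}
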